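\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\Inv}{\mathit{Inverse}}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\bird}{\mathit{bird}}
\newcommand{\rocky}{\mathit{rocky}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{The Inverse Lambda Problem Modulo Logical Equivalence:\\
A Dichotomy for Finite-Valued Logics\\ without Function Symbols or Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing word meanings from sentence meanings leads to equations between typed $\lambda$-terms. We determine when the solvability of such equations \emph{up to logical equivalence} is decidable. Our calculus is simply typed, with a type of individuals and a type of formulas, and it allows vacuous abstraction. The target language has individual constants, predicates and the connectives of any finite-valued logic, but no function symbols or quantifiers. Equations relate formulas, possibly abstracted over individuals and predicates. We prove that solvability is decidable if and only if the algebra of truth values has an edge term. With an edge term, one algorithm solves every finite system of equations, with unknowns of any order on both sides. This covers classical logic and the logic of here-and-there, which captures strong equivalence in Answer Set Programming. Without an edge term, solvability is undecidable for a single matching equation with the fixed right-hand side $\lambda x.\bird(x)$. The same condition determines whether $\lambda$-definability is decidable in the full type hierarchies over the finite powers of a finite algebra.
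\end{abstract}

\section{Introduction}

A system that translates English into logic in the manner of Montague \cite{Montague} needs a $\lambda$-term for every word. Baral, Dzifcak, Gonzalez and Gottesman \cite{Baral} proposed to compute these terms from translated sentences. If $H$ is the meaning of a phrase and $G$ is the meaning of one of its two parts, then the meaning $F$ of the other part satisfies $F@G=H$ or $G@F=H$, where $@$ is application. They call this the Inverse-$\lambda$ problem. For Answer Set Programming (ASP) they give algorithms with completeness results up to order two.

Those equations are syntactic, although the translation of a sentence is determined only up to logical equivalence. Table~\ref{tab:ex} shows why this matters.

\begin{table}[htb]
\centering
\begin{tabular}{cc}
Penguins and ostriches & are birds\\
$F={}$??? & $G=\lambda p.\lambda x.(\bird(x)\leftarrow p@x)$\\ \hline
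\multicolumn{2}{c}{$H=\lambda x.((\bird(x)\leftarrow \mathit{penguin}(x))\wedge(\bird(x)\leftarrow \mathit{ostrich}(x)))$}
\end{tabular}
\caption{An inverse problem with no syntactic solution.}\label{tab:ex}
\end{table}

Whatever $F$ is, the body of $G@F$ is an implication, while the body of $H$ is a conjunction. Yet $F=\lambda x.(\mathit{penguin}(x)\vee\mathit{ostrich}(x))$ is a correct meaning, because it makes $G@F$ equivalent to $H$. A formula has infinitely many equivalent forms, so trying each form in turn does not give a decision procedure. For which target logics is there one?

We answer this question for all finite-valued logics without function symbols or quantifiers. The problem is decidable exactly when the connectives can express an \emph{edge term}. Majority and $x\oplus y\oplus z$ are the basic sources of such terms. Edge terms characterize the finite algebras with few subpowers \cite{BIMMVW}, which are known from the theory of constraint satisfaction \cite{IMMVW}. One consequence is that the problem is undecidable with conjunction alone and becomes decidable at all orders when disjunction is added.

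Earlier results on these equations mostly concern syntactic matching.\footnote{Orders in this paragraph follow the usual convention, in which base types have order one. Elsewhere we follow \cite{Baral} and give them order zero.} Matching modulo $\beta\eta$ is decidable at third and fourth order \cite{Dowek,Padovani4}, and Stirling \cite{Stirling} gave a decidability proof for all orders over one base type. Matching modulo $\beta$ is undecidable \cite{LoaderBeta,Dudenhefner}. On the semantic side, every functional over the two truth values is definable from the classical connectives \cite{Henkin}, whereas $\lambda$-definability without connectives is undecidable \cite{LoaderDef,Joly}. Observational equivalence is decidable for unary PCF and undecidable for finitary PCF \cite{LoaderUnary,LoaderPCF}. Each of these results treats a particular choice of constants, and we know of no earlier classification over all finite algebras.

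The contributions of this paper are the following.
\begin{itemize}
\item We give an algorithm that solves systems of inverse problems modulo equivalence, at all orders, for every logic of the above kind that has an edge term. The meanings of all unknown words in a parsed and typed corpus can therefore be computed together.
\item We prove that for every other logic of this kind, solvability of $G@F\equiv\lambda x.\bird(x)$ is undecidable for $F$ of order five.
\item We prove the same dichotomy for $\lambda$-definability over the finite powers of a finite algebra.
\end{itemize}

Section 2 collects the published results that we use. Section 3 defines the calculus and the problem, and Section 4 gives the algorithm. Section 5 applies the criterion to familiar logics. Section 6 states and proves the theorems, and Section 7 concludes.

\section{Background}

\subsection{Typed Lambda Calculus}

We usually write $MN$ for $M@N$, and $\sigma^n\to\tau$ for the type with $n$ arguments of type $\sigma$ and result $\tau$. Terms are simply typed and are identified up to $\beta\eta$-conversion. Every term has a \emph{long normal form} $\lambda\vec x.\,hM_1\dots M_m$, where $h$ is a variable or constant, the body has base type, and each $M_j$ is long normal.

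A \emph{model} consists of nonempty sets $D_\sigma$, with $D_{\sigma\to\tau}$ a set of functions from $D_\sigma$ to $D_\tau$, and of values for the constants. The usual clauses must give every term $M$ a value $\sem{M}\rho$ in every environment $\rho$. The \emph{full hierarchy} over a set is the model with one base type, interpreted by that set, in which all functions are present. An element is \emph{definable} if it is the value of a closed term.

\begin{fact}[Padovani \cite{PadovaniMin}]\label{f:min}
Take one base type $e$ and a finite set $\Ind$ of at least two constants, all of type $e$. For closed $M,N$ of the same type, put $M\approx N$ if $M\vec Q=N\vec Q$ whenever $\vec Q$ are closed and $M\vec Q$ has type $e$. The classes of $\approx$ form a model, the \emph{minimal model}. From $\Ind$ and a type one can compute a finite list of terms that meets every class of that type.
\end{fact}

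It follows that the domains and the application of the minimal model are computable.

\begin{fact}[Loader \cite{LoaderDef}]\label{f:loader}
It is undecidable whether a given element of the full hierarchy over a given finite set is definable without constants.
\end{fact}

\subsection{Finite Algebras}

A \emph{finite algebra} $\A$ is a finite set $A$ with finitely many operations. A \emph{term operation} is a function built from these operations and variables. It is \emph{idempotent} if $f(x,\dots,x)=x$ for all $x$. The power $\A^W$ has the same operations, acting coordinatewise.

\begin{definition}[Edge term]
An \emph{edge term} is a term operation $f$ of some arity $k\ge3$ such that
\[
f(y,y,x,x,\dots,x)=f(y,x,y,x,\dots,x)=x,
\]
and $f(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in one of the positions $4,\dots,k$.
\end{definition}

An edge term of $\A$ is also one of $\A^W$. An algebra has an edge term exactly when it has a so-called cube term \cite{BIMMVW}. This property of a finite algebra is decidable \cite{KZ}.

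\begin{definition}[Clonoid]
Let $X$ be a nonempty set and $\mathbf T$ an algebra. For $f:X^n\to T$ and $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$, the function $f^\pi(\xi_1,\dots,\xi_m)=f(\xi_{\pi(1)},\dots,\xi_{\pi(n)})$ is an $m$-ary \emph{minor} of $f$. A \emph{clonoid} from $X$ to $\mathbf T$ is a set of functions $X^n\to T$, $n\ge1$, that is closed under minors and whose $n$-ary members, for each $n$, are closed under the operations of $\mathbf T$ applied pointwise.
\end{definition}

\begin{fact}[Aichinger and Mayr \cite{AM}]\label{f:dcc}
If $X$ is finite and $\mathbf T$ is a finite algebra with an edge term, there is no infinite strictly descending chain of clonoids from $X$ to $\mathbf T$.
\end{fact}

\begin{fact}[Markovi\'c, Mar\'oti and McKenzie \cite{MMM}]\label{f:block}
If a finite algebra $\A$ has no edge term, there are distinct $b,c\in A$ with the following property. Every idempotent term operation $f$, of any arity $n$, has a position $i$ such that $\vec v\in\{b,c\}^n$ and $f(\vec v)=b$ imply $v_i=b$.
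\end{fact}

To obtain this form, apply the cube term blocker theorem of \cite{MMM} to the idempotent term operations of $\A$. It gives sets $\emptyset\ne C\subsetneq B\subseteq A$ such that each of these operations has a position $i$ for which $\vec v\in B^n$ and $v_i\in C$ imply $f(\vec v)\in C$. Take $b\in B\setminus C$ and $c\in C$. Sparks \cite{Sparks} used the same two theorems to count clonoids.

\section{Typed Lambda Calculus over a Finite-Valued Logic}

A \emph{logic} is a finite algebra $\A$ with at least two elements, its truth values. Its calculus has the base types $e$, for individuals, and $t$, for formulas. The constants are:
\begin{itemize}
\item a connective of type $t^n\to t$ for each $n$-ary operation of $\A$;
\item a finite nonempty set of individual constants, of type $e$;
\item a finite nonempty set of predicate symbols, of types $e^n\to t$.
\end{itemize}
The last two items form the \emph{vocabulary}. We depart from \cite{Baral} in allowing vacuous abstraction, in letting all connectives act on the one type $t$, and in omitting function symbols.

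A closed normal term of type $t$ is a formula built from ground atoms by connectives. An \emph{interpretation} assigns an element of $A$ to each ground atom, and thereby to each formula.

\begin{definition}[Equivalence]
A \emph{formula type} is a type $\sigma_1\to\dots\to\sigma_n\to t$, $n\ge0$, in which each $\sigma_i$ is $e$ or $e^k\to t$ for some $k\ge0$. Let $M,N$ be closed terms of this type, and choose distinct \emph{auxiliary constants} $a_i:\sigma_i$ outside the vocabulary. We write $M\equiv N$ if the formulas $M\vec a$ and $N\vec a$ have the same value under every interpretation.
\end{definition}

The usual types of sentences, nouns, verbs and determiners are formula types.

\begin{definition}[Inverse problem]
An \emph{inverse problem over $\A$} consists of a vocabulary, finitely many unknowns of arbitrary types, and finitely many equations $M\equiv N$. The two sides of an equation have the same formula type, and their free variables are unknowns. A \emph{solution} replaces the unknowns by closed terms so that all the equations hold.
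\end{definition}

The equations $F@G\equiv H$ and $G@F\equiv H$ are special cases. Enlarging the vocabulary does not affect solvability. In a solution, a new individual constant can be replaced by an old one, and a new predicate by $\lambda\vec x.\varphi$ for a fixed formula $\varphi$.

\begin{definition}[Order]
Base types have order $0$, and $\mathit{order}(\sigma\to\tau)=\max(\mathit{order}(\sigma)+1,\mathit{order}(\tau))$.
\end{definition}

\section{The Inverse Lambda Algorithm}

Equivalence is equality in a finite model, so it suffices to know which elements of that model are definable. Enumerating terms approximates this set from below. The difficulty is to know when to stop, since a term may have arbitrarily many bound variables in scope. The algorithm therefore also computes approximations from above.

\subsection{A Finite Model}

Fix an inverse problem and apply both sides of each equation to auxiliary constants. Let $\Ind$ consist of the individual constants of the vocabulary and the auxiliary ones, adding an auxiliary one if necessary so that $|\Ind|\ge2$. Let $I$ be the finite set of interpretations of the ground atoms formed from $\Ind$ and all the predicates, auxiliary ones included. Put $\mathbf T=\A^I$.

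Call a type an \emph{$e$-type} or a \emph{$t$-type} according to the base type in which it ends. The \emph{erasure} of an $e$-type is given by $|e|=e$, by $|\sigma\to\tau|=|\sigma|\to|\tau|$ if $\sigma$ is an $e$-type, and by $|\sigma\to\tau|=|\tau|$ otherwise. The erasure $|M|$ of a term of $e$-type deletes its arguments of $t$-type and its abstractions over variables of $t$-type. The only constants of $e$-type are the individual constants, so $|M|$ belongs to the calculus of Fact~\ref{f:min}.

\begin{definition}[The model]
For an $e$-type $\sigma$, let $D_\sigma$ be the domain of the minimal model at $|\sigma|$. Its elements act as constant functions on arguments of $t$-type. Let $D_t=T$. For a $t$-type $\sigma\to\tau$, let $D_{\sigma\to\tau}$ contain all functions from $D_\sigma$ to $D_\tau$. A connective denotes its operation in $\mathbf T$. A predicate maps individuals to the truth table of the resulting atom.
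\end{definition}

This is a model. A term $M$ of $e$-type has the value of $|M|$ in the minimal model, and at $t$-types every abstraction has a value because all functions are present. The domains are finite and computable. A formula denotes its truth table, so an equation holds exactly when its two sides, applied to the auxiliary constants, have the same value.

From now on, the terms that define elements and functions may not contain auxiliary constants.

\begin{lemma}\label{l:etypes}
For every $e$-type one can compute the definable elements, each with a defining term.
\end{lemma}

\begin{proof}
Suppose $M\approx N$. Then $M\vec Q=N\vec Q$ holds at type $e$ even if $\vec Q$ contains new constants. Otherwise, as $|\Ind|\ge2$, we could map the new constants into $\Ind$ and keep the two results distinct.

Let $\kappa$ replace each auxiliary individual constant by one fixed constant of the vocabulary. Given $\vec Q$, rename all its constants to new ones, obtaining $\vec Q'$. In the equality $M\vec Q'=N\vec Q'$, apply $\kappa$ to the old constants and undo the renaming. This shows $\kappa M\approx\kappa N$.

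Applying $\kappa$ to the list of Fact~\ref{f:min} therefore gives a representative of each class that contains a term without auxiliary constants. Finally, each long normal term of type $|\sigma|$ is the erasure of a term of type $\sigma$: insert vacuous abstractions and arbitrary closed arguments. Closed terms exist at all types.
\end{proof}

\subsection{Approximations from Above}

Fix a $t$-type $\sigma_0$. Let $\mathcal T$ be the finite set of all subexpressions of $\sigma_0$ and of the types of the constants, and put $X=\prod_{\sigma\in\mathcal T}D_\sigma$. Let $\Gamma_n$ consist of variables $x_{i,\sigma}$ of type $\sigma$, for $1\le i\le n$ and $\sigma\in\mathcal T$. A tuple $\vec\xi\in X^n$ is an environment for $\Gamma_n$, giving $x_{i,\sigma}$ the value $\xi_i(\sigma)$.

Let $\Def_n$ be the set of functions $X^n\to T$ denoted by terms of type $t$ with free variables in $\Gamma_n$, and let $\Def=\bigcup_{n\ge1}\Def_n$. Minors correspond to renaming variables, and pointwise operations to applying connectives. So $\Def$ is a clonoid from $X$ to $\mathbf T$.

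For a set $S$ of functions $X^N\to T$, let $S^{\uparrow}$ be the set of functions, of any arity, all of whose $N$-ary minors lie in $S$.

\begin{definition}[Closed set]\label{d:closed}
Let $S$ be a set of functions $X^N\to T$, and let $\sigma\in\mathcal T$. A function $\alpha:X^N\to D_\sigma$ is \emph{$S$-admissible} in the following two cases.
\begin{enumerate}
\item $\sigma$ is an $e$-type, and $\alpha$ is denoted by a term with free variables in $\Gamma_N$.
\item $\sigma=\tau_1\to\dots\to\tau_k\to t$, and $S^\uparrow$ contains the function
\[
\alpha^\flat(\xi_1,\dots,\xi_{N+k})=\alpha(\xi_1,\dots,\xi_N)\,(\xi_{N+1}(\tau_1))\cdots(\xi_{N+k}(\tau_k)).
\]
\end{enumerate}
The set $S$ is \emph{closed} if it contains $\vec\xi\mapsto(\sem h\vec\xi\,)(\alpha_1\vec\xi\,)\cdots(\alpha_m\vec\xi\,)$ whenever $h:\sigma_1\to\dots\to\sigma_m\to t$ is a non-auxiliary constant or a variable of $\Gamma_N$, and each $\alpha_j:X^N\to D_{\sigma_j}$ is $S$-admissible. We write $S_N$ for the least closed set.
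\end{definition}

Admissibility is monotone in $S$. It is decidable in case 1 by Lemma~\ref{l:etypes}, after abstracting the variables of $\Gamma_N$, and in case 2 by inspecting finitely many minors. Hence $S_N$ exists and is computed by iteration from the empty set.

\begin{definition}[$\Inv_\A$]
On an inverse problem over $\A$, the algorithm proceeds as follows.
\begin{enumerate}
\item For each unknown of $e$-type, list the elements and terms given by Lemma~\ref{l:etypes}.
\item For each unknown of type $\sigma_0=\tau_1\to\dots\to\tau_k\to t$:
\begin{enumerate}
\item Enumerate the pairs $(N,s)$ with $N\ge\max(k,1)$, until every function in $S_N$ is denoted by a long normal term of size at most $s$ with free variables in $\Gamma_N$.
\item List each $d\in D_{\sigma_0}$ for which $\vec\xi\mapsto d(\xi_1(\tau_1))\cdots(\xi_k(\tau_k))$ lies in $S_N$. To obtain its term, take the term found in (a), abstract $x_{1,\tau_1},\dots,x_{k,\tau_k}$, and replace the remaining free variables by closed terms.
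\end{enumerate}
\item Try every assignment of listed elements to the unknowns. If one satisfies all equations in the model, return its terms. Otherwise return $\mathit{null}$.
\end{enumerate}
\end{definition}

Families of functions indexed by contexts were used to characterize definability by Jung and Tiuryn \cite{JT}. Here a single finite level of such a family determines all the others, provided there is an edge term.

\section{Examples}

The verdicts below follow from Theorems~\ref{t:correct}--\ref{t:undec}.

\subsection{Lattice Connectives and Answer Set Programming}

Suppose that $\wedge$ and $\vee$ make the truth values a lattice. Then $m(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(x\wedge z)$ is a \emph{majority term}: it returns $x$ whenever two arguments equal $x$. Adding a dummy first argument gives an edge term. Inverse problems are therefore decidable for classical logic, strong Kleene logic, Belnap's logic and the finite \L ukasiewicz logics.

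The logic of here-and-there is the three-valued G\"odel logic, so it is also covered. Equivalence in it is strong equivalence of ground programs without classical negation \cite{LPV}. Problems like that of Table~\ref{tab:ex} can thus be solved modulo strong equivalence at every order, if solutions may nest the connectives freely.

\subsection{Absorbing Values}

Suppose that some value $0$ is returned by every connective as soon as one argument is $0$. An edge term is not constant, so some variable occurs in it. That variable is set to $y$ in one of the edge identities, and this identity fails for $y=0\ne x$. So there is no edge term.

This gives undecidability for weak Kleene logic. It also gives undecidability for conjunction alone, that is, for matching modulo associativity, commutativity and idempotence.

\subsection{Two-Valued Connectives}

Post's classification \cite{PostLattice} leaves two possibilities for a set of two-valued connectives. The first is that it expresses $x\oplus y\oplus z$ or a near-unanimity operation, one of arity at least three that returns $x$ whenever all arguments but one equal $x$. Either gives an edge term. The second is that all its members are expressible from one of
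\[
\{\wedge,0,1\},\qquad\{\vee,0,1\},\qquad\{\neg,0\},\qquad\{\to\},\qquad\{x\wedge\neg y\}.
\]
Then every idempotent term operation lies above or below one of its arguments, which contradicts an edge identity. So the problem is undecidable exactly in the second case. For instance, it is decidable for $\leftrightarrow$ alone and undecidable for $\to$ alone.

\subsection{Function Symbols}

The positive result does not extend to function symbols. In classical logic, $(p(M)\leftrightarrow p(N))\equiv\top$ holds for closed $M,N$ of type $e$ exactly when $M=N$. With a binary function symbol this expresses second-order unification, which is undecidable \cite{Goldfarb}.

\section{Correctness and Limits of the Inverse Algorithm}

\begin{theorem}[Soundness and completeness]\label{t:correct}
Let $\A$ be a logic. If $\Inv_\A$ returns terms, they form a solution. If it returns $\mathit{null}$, there is no solution.
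\end{theorem}

\begin{theorem}[Termination]\label{t:term}
If the logic $\A$ has an edge term, then $\Inv_\A$ halts on every inverse problem. If $\A$ has a majority term, then $S_N=\Def_N$ for every $N\ge|X|^2$.
\end{theorem}

\begin{theorem}[Undecidability]\label{t:undec}
If the logic $\A$ has no edge term, then it is undecidable, given a closed term $G$, whether $G@F\equiv\lambda x.\bird(x)$ has a solution $F$. This holds even if $F$ has order five and the only constants in $G$ are $\bird:e\to t$ and $\rocky:e$.
\end{theorem}

Thus solvability of inverse problems over a logic is decidable if and only if the logic has an edge term.\footnote{Theorem~\ref{t:undec} includes the algebras without operations, where $\equiv$ is $\beta\eta$-conversion. Its proof needs both base types, so it does not concern the setting of \cite{Stirling}. It does rule out the extension to several base types that is asserted there without proof and recorded as open in \cite{TLCA}.}

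\begin{theorem}[Definability]\label{t:def}
Let $\A$ be a finite algebra with at least two elements. The following problem is decidable if and only if $\A$ has an edge term: given a finite set $W$ and an element of the full hierarchy over $A^W$, is the element definable with the operations of $\A^W$ as constants?
\end{theorem}

\subsection{Proofs of Theorems \ref{t:correct} and \ref{t:term}}

\begin{lemma}\label{l:above}
For every $N$ we have $\Def\subseteq S_N^\uparrow$. In particular, $\Def_N\subseteq S_N$.
\end{lemma}

\begin{proof}
We use induction on the size of a long normal term $M$ of type $t$, for all contexts $\Gamma_n$ at once. Each $N$-ary minor of the function denoted by $M$ is denoted by a renaming of $M$ with free variables in $\Gamma_N$. This renaming has the same size. Write it as $hM_1\dots M_m$, and let $M_j$ denote $\alpha_j$.

If $M_j$ has an $e$-type, then $\alpha_j$ is admissible by definition. Otherwise, after renaming bound variables, $M_j=\lambda x_{N+1,\tau_1}\dots x_{N+k,\tau_k}.M'$ with $M'$ of type $t$. The term $M'$ is smaller than $M$ and denotes $\alpha_j^\flat$, so $\alpha_j^\flat\in S_N^\uparrow$. Thus every $\alpha_j$ is $S_N$-admissible. Since $S_N$ is closed, it contains the minor.
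\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:correct}]
When step 2(a) ends we have $S_N\subseteq\Def_N$, so $S_N=\Def_N$ by Lemma~\ref{l:above}. If a closed term $F$ defines $d$, then $Fx_{1,\tau_1}\dots x_{k,\tau_k}$ denotes the function in step 2(b), and $d$ is listed. Conversely, that function depends on no other variables, so the term built for a listed $d$ defines $d$. The lists therefore contain exactly the definable elements. Whether closed terms form a solution depends only on their values in the model, so step 3 answers correctly.
\end{proof}

\begin{lemma}\label{l:exact}
If $(\Def_N)^\uparrow=\Def$, then $S_N=\Def_N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:above}, it suffices to show that $\Def_N$ is closed. For this it suffices that every $\Def_N$-admissible $\alpha$ be denoted by a term with free variables in $\Gamma_N$. In case 1 of Definition~\ref{d:closed} this is given. In case 2, some term denotes $\alpha^\flat$. Its value does not depend on the variables $x_{N+j,\tau}$ with $\tau\ne\tau_j$. Replace each of these by $x_{1,\tau}$ and abstract the variables $x_{N+j,\tau_j}$. The result denotes $\alpha$.
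\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:term}]
Put $C_N=(\Def_N)^\uparrow$. A minor of a minor is a minor, and minors commute with pointwise operations. So $C_N$ is a clonoid containing $\Def$. Every $N$-ary minor of a function is a minor of one of its $(N+1)$-ary minors, so $C_{N+1}\subseteq C_N$. An $n$-ary member of $C_n$ is a minor of itself and so lies in $\Def$. Hence $\bigcap_N C_N=\Def$.

The algebra $\mathbf T=\A^I$ has an edge term. By Fact~\ref{f:dcc}, $C_N=\Def$ for all large $N$. For these $N$, Lemma~\ref{l:exact} gives $S_N=\Def_N$, and step 2(a) ends.

Now suppose that $\A$ has a majority term and $N\ge|X|^2$. Let $f\in C_N$ be $n$-ary, and take $\vec\xi,\vec\xi'\in X^n$. Choose $\pi:\{1,\dots,n\}\to\{1,\dots,N\}$ so that $\pi(i)=\pi(j)$ exactly when $(\xi_i,\xi'_i)=(\xi_j,\xi'_j)$. Choose $\pi'$ in the opposite direction with $\pi\pi'\pi=\pi$. Then $(f^\pi)^{\pi'}$ lies in $\Def_n$ and agrees with $f$ at $\vec\xi$ and $\vec\xi'$. By the Baker--Pixley theorem \cite{BP}, a subalgebra of a finite power of an algebra with a majority term contains every tuple that it matches on each pair of coordinates. So $f\in\Def_n$, and Lemma~\ref{l:exact} applies.
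\end{proof}

\subsection{Proof of Theorem \ref{t:undec}}

We reduce from the word problem for semi-Thue systems \cite{PostThue}. An instance has a finite alphabet $\Sigma$, finitely many rules $u\Rightarrow v$, and words $w_0,w_1$. All these words are nonempty. It is undecidable whether $w_0\Rightarrow^*w_1$.

The proof has three parts. We first express derivability by a finite set of tests on simple programs. We then show that, without an edge term, connectives cannot make repeated calls of a function behave independently. Finally we combine the two in one equation.

\subsubsection*{Programs and tests}

The programs form a version of finitary PCF. The undecidability of that language, and the idea of first isolating a spine of calls, are due to Loader \cite{LoaderPCF}. We need a particular form of the result and prove it directly.

The \emph{moves} are the pairs $(u,v)$ for the rules $u\Rightarrow v$, the \emph{start move} $(\varepsilon,w_0)$, and the \emph{final move} $(w_1,\varepsilon)$. Let $Z=\{\circ,\bullet\}\times\Sigma\times\{\circ,\bullet\}$, and name two of its elements $0$ and $1$. Note that $|Z|\ge4$. Order $Z_\bot=Z\cup\{\bot\}$ by placing $\bot$ below the other elements, which are incomparable. A \emph{cell} is a pair of elements of $Z_\bot$. We read tuples of even length as sequences of pairs. A \emph{chain} for the word $a_1\dots a_n$ from $\gamma_0$ to $\gamma_n$ is a sequence
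\[
(\gamma_0,a_1,\gamma_1),\ (\gamma_1,a_2,\gamma_2),\ \dots,\ (\gamma_{n-1},a_n,\gamma_n)
\]
of elements of $Z$. \emph{Programs} are given by
\[
E::=\ y\ \mid\ d\ \mid\ \mathsf{case}\ E\ \mathsf{of}\ (E_z)_{z\in Z}\ \mid\ g(\vec E;\ \vec y.E),
\]
where $y$ is a variable and $d\in Z_\bot$. The last form is a \emph{call} of a move $g=(u,v)$. It has $2|u|$ inputs $\vec E$ and binds $2|v|$ variables $\vec y$ in its body.

A \emph{test} specifies a target $s\in\{0,1\}$, the inputs that each move \emph{accepts}, and for each accepted input a set of \emph{successors} in $Z_\bot^{2|v|}$. Our tests are listed in Table~\ref{tab:tests}, where $R_d=\{(d,1)\}\cup\{(d',0):d'\in Z,\ d'\ne d\}$. Two conventions complete the table. The final move has no successors in any test. In the test Word, the start and final moves have $(\gamma,\gamma')=(\circ,\bullet)$, and the start move accepts its empty input.

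\begin{table}[htb]
\centering\small
\begin{tabular}{l c p{4.6cm} p{5.4cm}}
Test & Target & Accepted inputs & Successors\\ \hline
Spine$_s$, $s\in\{0,1\}$ & $s$ & all & the tuple $(\bot,\dots,\bot)$\\
Left & $0$ & all cells in $Z\times Z_\bot$ & all tuples of cells in $Z\times\{\bot\}$\\
Right & $0$ & all cells in $Z_\bot\times\{0,1\}$ & all tuples of cells in $\{\bot\}\times\{0,1\}$\\
Link$_d$, $d\in Z$ & $0$ & all cells in $R_d$ & all tuples of cells in $R_d$\\
Word & $0$ & the left components form a chain for $u$, from $\gamma$ to $\gamma'$ say & the left components form a chain for $v$ from $\gamma$ to $\gamma'$, and the right components are $\bot$
\end{tabular}
\caption{The tests, for a move $(u,v)$.}\label{tab:tests}
\end{table}

In a test and an environment, a program has a value in $Z_\bot$. Variables and constants have their evident values. A $\mathsf{case}$ has value $\bot$ if its first argument does, and otherwise the value of the selected branch. A call has the target value $s$ if its input is accepted and its body has value $s$ for every successor assigned to $\vec y$. Otherwise the call has value $\bot$. A closed program \emph{passes} a test if its value is the target.

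\begin{lemma}\label{l:core}
Some closed program passes all tests if and only if $w_0\Rightarrow^*w_1$. In that case there is such a program of the form
\begin{equation}\label{e:line}
g_1(\vec x_1;\ \vec y_1.\,g_2(\vec x_2;\ \vec y_2.\cdots g_n(\vec x_n;\ \bot)\cdots)),
\end{equation}
in which all inputs are variables.
\end{lemma}

\begin{proof}
Given a derivation, take the start move, then its rules in order, and then the final move. Each occurrence of a letter is represented by the pair of variables bound when it was created. Each move receives the pairs of the letters it consumes. In the test Word, the left components of the current word always form a chain from $\circ$ to $\bullet$. In the other tests, every cell of a successor is acceptable as an input cell. So the program passes all tests.

Conversely, let $E_0$ be closed and pass all tests. We may assume that its bound variables are distinct.

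\emph{The spine.} Say that $E$ is \emph{strict in} $E'$ if, in every test and environment, $E$ has value $\bot$ whenever $E'$ does. Every program either has one fixed value in all tests and environments, or is strict in a variable, or is strict in a call that occurs in it under no binder. This follows by induction. A $\mathsf{case}$ inherits strictness from its first argument, and if that argument has a fixed value, the $\mathsf{case}$ behaves as $\bot$ or as one fixed branch.

Suppose that, with all variables set to $\bot$, a program has value $s$ in Spine$_s$ for both $s$. Then it must be strict in a call. Unless this call is final, its body has the same property. Starting from $E_0$ we obtain calls $g_i(\vec I_i;\ \vec y_i.E_i)$ for $1\le i\le n$, where $E_{i-1}$ is strict in the $i$th call and only $g_n$ is final.

Say that an environment for $\vec y_1,\dots,\vec y_{i-1}$ \emph{reaches} call $i$ in a test if, for each $j<i$, it assigns to $\vec y_j$ a successor of the value of $\vec I_j$. By induction on $i$, such an environment gives $E_{i-1}$ the target value. Strictness then gives:
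\begin{equation}\label{e:acc}
\text{if an environment reaches call $i$, then the value of $\vec I_i$ is accepted.}
\end{equation}

\emph{The inputs.} Let $(E,E')$ be an input pair of call $i$, and suppose that the earlier calls of the spine bind $r$ pairs of variables. Replace each outermost call in $E$ and $E'$ by $0$, obtaining $\bar E$ and $\bar E'$. The values of these two programs are monotone in the environment and independent of the test. In tests with target $0$, they lie above the values of $E$ and $E'$.

For $\vec d\in Z^r$, let $f(\vec d)$ be the value of $\bar E$ when the bound pairs are $(d_j,\bot)$. For $J\subseteq\{1,\dots,r\}$, let $f'(J)$ be the value of $\bar E'$ when pair $j$ is $(\bot,1)$ for $j\in J$ and $(\bot,0)$ otherwise. By \eqref{e:acc} for Left and Right, $f(\vec d)\in Z$ and $f'(J)\in\{0,1\}$. By \eqref{e:acc} for Link$_d$ and monotonicity,
\[
f(\vec d)=d\quad\Longleftrightarrow\quad f'(\{j:d_j=d\})=1 .
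\]

We now argue as in the ultrafilter proof of Arrow's theorem. Call $J$ \emph{large} if $f'(J)=1$. For every $\vec d$, there is exactly one $d$ for which $\{j:d_j=d\}$ is large. Taking $\vec d$ constant shows that $\emptyset$ is not large and that $r\ge1$. So in every partition of $\{1,\dots,r\}$ into at most three parts, exactly one part is large.

Let $J$ be a minimal large set. Its complement is not large. If $J$ were split into two nonempty parts, one of them would be large. Hence $J=\{j\}$ for some $j$. No set avoiding $j$ is large, so every set containing $j$ is large, and $f(\vec d)=d_j$ for all $\vec d$. We say that the input pair \emph{reads} pair $j$. In every environment that reaches call $i$ in the test Word, the value of $E$ is not $\bot$, so it equals the left component of pair $j$.

\emph{The derivation.} We build a directed graph whose edges are the pairs bound so far, each labelled by a letter. Initially it has two vertices, a source and a sink, and no edges. A \emph{colouring} maps the vertices to $\{\circ,\bullet\}$, the source to $\circ$ and the sink to $\bullet$. Any two distinct vertices differ in some colouring. A colouring defines an environment: an edge has right component $\bot$, and its left component consists of the colour of its tail, its letter, and the colour of its head. Before call $i$ we maintain three properties.
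\begin{enumerate}
\item The environment of every colouring reaches call $i$ in the test Word.
\item No edge enters the source or leaves the sink.
\item Every walk from the source to the sink spells a word derivable from $w_0$.
\end{enumerate}

Let $g_i=(u,v)$. If $g_i$ is the start move, let $p$ be the source and $q$ the sink. Otherwise, by \eqref{e:acc}, the edges read by the inputs form a chain for $u$ under every colouring. They therefore form a walk spelling $u$, from a vertex $p$ to a vertex $q$. If $g_i$ is final, every colouring gives $\circ$ to $p$ and $\bullet$ to $q$. Then $p$ is the source and $q$ is the sink, and property 3 gives $w_0\Rightarrow^*w_1$.

If $g_i$ is not final, add a path from $p$ to $q$ spelling $v$, with new inner vertices and with the pairs $\vec y_i$ as its edges. Properties 1 and 2 persist. A walk from the source to the sink can traverse the new path only in full. For the start move, property 2 shows that a walk using this path consists of it alone. For a rule, replacing each traversal by the walk for $u$ gives an old walk, whose word rewrites to that of the new walk. So property 3 persists as well.
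\end{proof}

\subsubsection*{Critical leaves}

Assume that $\A$ has no edge term, and fix $b,c$ as in Fact~\ref{f:block}. A \emph{shape} is an expression built by connectives from blank \emph{leaves}. Nullary connectives do not count as leaves. A \emph{labelling} puts $b$ or $c$ at each leaf and so gives the shape a value. For $P\subseteq A$, a leaf is \emph{$P$-critical} if every labelling with value in $P$ puts $b$ at that leaf. The \emph{$P$-path} is the path to the leftmost $P$-critical leaf, if there is one. The \emph{profile} of a shape consists of the set of its values and the family of those $P$ for which it has a $P$-path.

Let $\varphi=\chi[\varphi_1,\dots,\varphi_n]$ be obtained by substituting shapes for the $n$ leaves of $\chi$. Let $P_i$ be the set of $v_i\in A$ such that $\chi(v_1,\dots,v_n)\in P$ for some values $v_j$ of the shapes $\varphi_j$, $j\ne i$. The shapes $\varphi_j$ are labelled independently. Hence a leaf of $\varphi_i$ is $P$-critical in $\varphi$ exactly when it is $P_i$-critical in $\varphi_i$. This has two consequences.
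\begin{itemize}
\item[(C1)] The profile of $\varphi$ is determined by $\chi$ and the profiles of the $\varphi_j$.
\item[(C2)] The $P$-path of $\varphi$, if it exists, enters some $\varphi_i$ and continues as its $P_i$-path. Both $i$ and $P_i$ are determined by $\chi$, $P$ and the profiles of the $\varphi_j$.
\end{itemize}
Let $q=4^{|A|}\,2^{2^{|A|}}$, which bounds the number of pairs of a subset of $A$ and a profile. Put $L=q!$.

\begin{lemma}\label{l:pad}
Let $\chi$ be a shape in which some leaves are marked, let $p\ge1$, and put $n=(p+1)L$. Let $\varphi_n$ be any shape. For $\ell=n,\dots,1$, obtain $\varphi_{\ell-1}$ by substituting $\varphi_\ell$ for every marked leaf of $\chi$. Suppose that the $P$-path of $\varphi_0$ passes through marked leaves in all $n$ successive copies of $\chi$. Then it uses the same leaf of $\chi$ in copies $L,2L,\dots,pL$.
\end{lemma}

\begin{proof}
Let $\tau_\ell$ be the profile of $\varphi_\ell$. By (C1), $\tau_{\ell-1}=\Phi(\tau_\ell)$ for a fixed map $\Phi$ on profiles. Let $P^\ell$ be the subset of $A$ with which the path enters copy $\ell$. By (C2), the pair $(P^\ell,\tau_\ell)$ determines both the leaf used in that copy and $P^{\ell+1}$.

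For $\ell\le n-q$, the profile $\tau_\ell$ lies on a cycle of $\Phi$. The map $\Phi$ is injective on the union of its cycles, so $\tau_\ell$ determines $\tau_{\ell+1}$ for $\ell<n-q$. The pairs $(P^\ell,\tau_\ell)$ with $1\le\ell\le n-q$ thus arise by iterating one map on a set of at most $q$ elements. From index $q$ on they are periodic, with a period dividing $L$. The indices $L,2L,\dots,pL$ lie between $q$ and $n-q$, so their pairs coincide.
\end{proof}

\subsubsection*{The equation}

Put $\Delta=e^{|Z|}\to e$ and $K=\Delta\to t$. Variables of type $\Delta$ are \emph{data variables}, and those of type $K$ are \emph{continuation variables}. For a move $g=(u,v)$, enumerate $Z_\bot^{2|v|}$ as $\vec d_1,\dots,\vec d_p$, where $p$ depends on $g$. Take a variable $\theta_g$ of type $\Delta^{2|u|+p}\to\Delta$. With $\vec z=(z_d)_{d\in Z}$, the \emph{code} of a program is the term of type $\Delta$ defined by
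\begin{gather*}
\code y=y,\qquad \code d=\lambda\vec z.z_d\quad(d\in Z),\qquad\code\bot=\lambda\vec z.\rocky,\\
\code{\mathsf{case}\ E\ \mathsf{of}\ (E_d)_{d\in Z}}=\lambda\vec z.\,\code E\,(\code{E_d}\,\vec z\,)_{d\in Z},\\
\code{g(\vec E;\ \vec y.E')}=\theta_g\,\code{\vec E}\,\code{E'[\vec d_1/\vec y]}\cdots\code{E'[\vec d_p/\vec y]}.
\end{gather*}
Substituting codes for data variables in a code gives a code. Every long normal term $\lambda\vec z.M$ of type $\Delta$ built from data variables and $\rocky$ is a code, by induction on $M$.

In each test $\omega$, the value of a call can be computed by inspecting a fixed set of inputs and then the values of the body at the successors. If an inspected value is $\bot$, the result is $\bot$. Nested $\mathsf{case}$ expressions perform this computation, so a closed term $\Theta_g^\omega$ performs it on codes. By induction, substituting $\Theta^\omega_g$ for each $\theta_g$ turns the code of a closed program into the code of its value in $\omega$.

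For argument tuples $\vec Q_1,\dots,\vec Q_p$ and a term $B:t$ with data variables $r_1,\dots,r_p$, put $n=(p+1)L$ and define
\[
\Tab(h;\ \vec Q_1,\dots,\vec Q_p;\ B)=h\vec U_1\Big(\lambda r'_1.\,h\vec U_2\big(\lambda r'_2.\cdots h\vec U_n(\lambda r'_n.\,B[r'_L/r_1,\dots,r'_{pL}/r_p])\cdots\big)\Big).
\]
Here the $r'_\ell$ are new data variables, $\vec U_{jL}=\vec Q_j$ for $1\le j\le p$, and every other $\vec U_\ell$ is $\vec Q_1$. This term calls $h$ repeatedly in continuation-passing style and keeps the results of calls $L,2L,\dots,pL$. For each move $g=(u,v)$ put
\begin{align*}
\sigma_g&=\Delta^{2|u|}\to(\Delta^{2|v|}\to K\to t)\to K\to t,\\
O_g&=\lambda\vec x\,h\,k.\ \Tab\big(h;\ \code{\vec d_1},\dots,\code{\vec d_p};\ k(\theta_g\,\vec x\,r_1\dots r_p)\big)\ :\ \sigma_g.
\end{align*}

The unknown $F$ takes one argument of type $\sigma_g$ for each move $g$, then one of type $K$, and returns $t$. The types $\Delta$, $K$ and $\sigma_g$ have orders $1$, $2$ and $4$, so $F$ has order $5$.

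List the tests as $\omega_1,\dots,\omega_m$. Let $\vec O^{\,j}$ be the tuple of the terms $O_g[\Theta_g^{\omega_j}/\theta_g]$. Define terms of type $e$ by $V_{m+1}=x$ and
\[
V_j=r_j\,\rocky\dots\rocky\ V_{j+1}\ \rocky\dots\rocky,
\]
where $V_{j+1}$ stands at the position of the target of $\omega_j$. When the $r_j$ are codes of elements of $Z_\bot$, the term $V_1$ equals $x$ if each $r_j$ codes its target, and equals $\rocky$ otherwise. Finally, put
\[
G=\lambda F.\lambda x.\ \Tab\big(F;\ \vec O^{\,1},\dots,\vec O^{\,m};\ \bird(V_1)\big).
\]
This term is computable from the instance of the word problem. We take $\{\bird,\rocky\}$ as the vocabulary.

A closed long normal term of the type of $F$ is $\lambda\vec g\,k_0.M_0$, where we write $g$ also for the variable of type $\sigma_g$. Its subterms of types $e$ and $\Delta$ contain no subterm of type $t$. Its subterms of type $t$ have four possible forms:
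\begin{equation}\label{e:forms}
kQ,\qquad\text{an atom},\qquad f(M_1,\dots,M_j),\qquad g\,\vec Q\,(\lambda\vec y\,k'.M')\,(\lambda r.M'').
\end{equation}
Here $k$ is a continuation variable, $f$ is a connective, and $Q$ and the members of $\vec Q$ are codes.

For such a subterm $M$, let $M^*$ be the long normal form obtained after substituting $O_g$ for each $g$. It is a shape whose leaves carry atoms or terms $kQ$. Substituting for data variables or for the $\theta_g$ changes neither this shape nor the heads of its leaves.

\begin{lemma}\label{l:extract}
Let $M$ be a subterm as in \eqref{e:forms}. Assign a shape to each continuation variable, and form the shape $\varphi$ from $M^*$ by replacing each leaf $kQ$ with the shape of $k$. Suppose that, for some $P$, the $P$-path of $\varphi$ passes through a leaf $kQ$ of $M^*$. Then $Q$ is the code of a program whose free variables are data variables in scope at $M$.
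\end{lemma}

\begin{proof}
We use induction on $M$. The first two forms in \eqref{e:forms} are immediate, and the third follows from (C2) and the induction hypothesis.

For the fourth, $M^*$ consists of $n=(p+1)L$ layers of copies of $(M')^*$, followed by copies of $(M'')^*$. In layer $\ell$, the variables $\vec y$ are replaced by $\vec U_\ell$. Each leaf $k'Q'$ is replaced by the next layer, with $Q'[\vec U_\ell/\vec y]$ substituted for $r'_\ell$. In $(M'')^*$, the variable $r$ is replaced by $\theta_g\,\vec Q\,r'_L\dots r'_{pL}$.

By (C2), the induction hypothesis for $M'$ applies to each copy that the path meets, with the shape of the remaining layers assigned to $k'$. Suppose first that the path leaves layer $\ell$ at a leaf not headed by $k'$. This is the leaf $kQ$ of the statement. So $Q$ is a code in which the constant codes $\vec U_\ell$ have been substituted for $\vec y$, as required.

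Otherwise, apply Lemma~\ref{l:pad}. For $\chi$ take $(M')^*$ with the leaves headed by $k'$ marked and with the shapes of the other continuation variables substituted. The path uses one and the same leaf $k'Q'$ in layers $L,2L,\dots,pL$. By induction, $Q'=\code{E'}$ for a program $E'$. Write $\vec Q=\code{\vec E}$. Along the path, $r$ is replaced by
\[
\theta_g\,\code{\vec E}\,\code{E'[\vec d_1/\vec y]}\cdots\code{E'[\vec d_p/\vec y]}=\code{g(\vec E;\ \vec y.E')}.
\]
By the induction hypothesis for $M''$, the term $Q$ is a code in which this code has been substituted for $r$. It is therefore a code with the required free variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:undec}]
Suppose $w_0\Rightarrow^*w_1$, and take the program \eqref{e:line}. Define
\[
M_{n+1}=k_n\code\bot,\qquad M_i=g_i\,\vec x_i\,(\lambda\vec y_i\,k_i.M_{i+1})\,k_{i-1},\qquad F=\lambda\vec g\,k_0.M_1 .
\]
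By downward induction, $M_i^*$ is $k_{i-1}$ applied to the code of the $i$th call of \eqref{e:line}. The program passes all tests, so $GF$ converts to $\lambda x.\bird(x)$.

Conversely, let $F=\lambda\vec g\,k_0.M_0$ be a long normal solution. Let $a$ be the auxiliary constant, and let $\psi$ be the formula $GFa$. Then $\psi$ has the value of $\bird(a)$ under every interpretation. Regard its shape $\varphi$ as a term operation with one variable for each leaf. Giving all atoms the same value shows that $\varphi$ is idempotent. By Fact~\ref{f:block}, it has a $\{b\}$-critical leaf.

Interpret $\bird(a)$ by $b$ and every other atom by $c$. Then $\psi$ has value $b$, so the $\{b\}$-path of $\varphi$ ends at an occurrence of $\bird(a)$.

The formula $\psi$ consists of $(m+1)L$ layers of copies of $M_0^*$, followed by instances of $\bird(V_1)$. The constant $a$ can occur only in these instances. So the path leaves every layer through a leaf headed by $k_0$. By Lemma~\ref{l:pad}, it uses the same leaf $k_0Q$ in layers $L,2L,\dots,mL$. By Lemma~\ref{l:extract}, $Q$ is the code of a closed program $E$.

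In layer $jL$ the variables $\theta_g$ are replaced by $\Theta_g^{\omega_j}$. At the end of the path, $r_j$ has thus been replaced by the code of the value of $E$ in $\omega_j$. The atom there is $\bird(a)$, so $E$ passes all tests. By Lemma~\ref{l:core}, $w_0\Rightarrow^*w_1$.
\end{proof}

\subsection{Proof of Theorem \ref{t:def}}

Suppose that $\A$ has an edge term. Run step 2 of $\Inv_\A$ in the full hierarchy over $\mathbf T=\A^W$, with $t$ as the only base type. The proofs of Theorems~\ref{t:correct} and~\ref{t:term} apply, except that closed terms for step 2(b) may not exist. So first decide whether the given type $\tau_1\to\dots\to\tau_k\to t$ has any closed term \cite{Statman}. If it has none, nothing of this type is definable. Otherwise there is a term of type $t$, and hence one of every type, in the variables $x_{1,\tau_1},\dots,x_{k,\tau_k}$. Substitute these terms for the remaining variables before abstracting.

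Now suppose that $\A$ has no edge term, and take $b,c$ from Fact~\ref{f:block}. We reduce from Fact~\ref{f:loader}. Given a finite nonempty set $Y$, let $W$ be the disjoint union of $A$ and $Y$. Write $Y_\sigma$ and $T_\sigma$ for the full hierarchies over $Y$ and $T=A^W$. Let $\widehat\bot\in T$ be the identity on $A$ and constantly $c$ on $Y$. For $y\in Y$, let $\widehat y$ differ from $\widehat\bot$ only in having $b$ at coordinate $y$.

We extend this encoding by induction on $\sigma=\sigma_1\to\dots\to\sigma_n\to t$. Say that $h\in T_\sigma$ \emph{represents} $d\in Y_\sigma$ if
\[
h\,\widehat{d_1}\dots\widehat{d_n}=\widehat{d\,d_1\dots d_n}\qquad\text{for all }d_i\in Y_{\sigma_i}.
\]
Each $h$ represents at most one $d$. Define $\widehat d\,h_1\dots h_n$ to be $\widehat{d\,d_1\dots d_n}$ if each $h_i$ represents some $d_i$, and $\widehat\bot$ otherwise. For an environment $\rho$ over $Y$, define $\widehat\rho$ variable by variable. Call a term \emph{pure} if it has no connectives. For long normal $M$ of type $t$ we claim:
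\begin{enumerate}
\item[(i)] If $M$ is pure, then $\sem M\widehat\rho=\widehat{\sem M\rho}$ for all $\rho$.
\item[(ii)] Suppose $\sem M\widehat\rho=\widehat y$ for some $\rho$ and some $y\in Y$. Then there is a pure $M'$, with no new free variables, such that for all $\rho$ and $y\in Y$, $\sem M\widehat\rho=\widehat y$ implies $\sem{M'}\rho=y$.
\end{enumerate}
Both are proved by induction on $M$. For (i), write $M=x(\lambda\vec x_1.M_1)\dots(\lambda\vec x_n.M_n)$. By induction, the value of each argument under $\widehat\rho$ represents its value under $\rho$, and the claim follows.

For (ii), suppose first that $M$ has this same form. Whenever its value is some $\widehat y$, every argument represents an element. So the induction hypothesis applies to each $M_j$, and the element represented is the value of $\lambda\vec x_j.M'_j$ under $\rho$. Take $M'=x(\lambda\vec x_1.M'_1)\dots(\lambda\vec x_n.M'_n)$.

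Otherwise $M=\varphi(M_1,\dots,M_n)$, where $\varphi$ is built from connectives and each $M_j$ is a proper subterm headed by a variable. Each $M_j$ has a value of the form $\widehat{y'}$ or $\widehat\bot$. The coordinates in $A$ show that $\varphi$ is idempotent. Let $i$ be the position given by Fact~\ref{f:block}. If $M$ has value $\widehat y$, then coordinate $y$ shows that $M_i$ has value $\widehat y$ too. Take $M'=M'_i$.

By (i) and (ii), an element $d\in Y_\sigma$ is definable by a pure term exactly when some definable element of $T_\sigma$ represents it. The elements representing $d$ form a computable finite set. A decision procedure for definability over the powers of $\A$ would therefore contradict Fact~\ref{f:loader}. \qed

\section{Conclusion}

For finite-valued target logics without function symbols or quantifiers, one checkable property of the truth tables determines whether inverse $\lambda$ problems modulo equivalence are decidable. With an edge term, the definable functions of arbitrarily many variables are determined by those of boundedly many variables, and this gives an algorithm at all orders. Without one, a single equation encodes the word problem. For ASP with freely nested connectives, the result gives a complete method for computing word meanings modulo equivalence in the logic of here-and-there.

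We have not determined the complexity of the decidable cases. In particular, we have an explicit bound on $N$ only when there is a majority term. We also leave open whether order five in Theorem~\ref{t:undec} can be lowered.

\end{document}
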